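# A Sharp Budget Threshold for Approaching Perfect Hindsight in Robust Scheduling of Random Task Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen, Postek and Shtern studied robust scheduling of $n$ bounded tasks under budgeted uncertainty. For two identical machines, they showed that every non-idling policy is within a factor $1+O(1/n)$ of perfect hindsight, which is a constant additive loss. We determine how far this guarantee can be improved on random instances. We consider a fixed number $m\ge2$ of machines, a budget $\lfloor\gamma n\rfloor$ with $0<\gamma<1$, and independent tasks whose nominal durations and maximal deviations are continuously distributed, bounded, and bounded away from zero. Under a mild density condition there is an explicit threshold $\gamma^*$. Above it, with high probability, every policy loses a constant, so the known rate is optimal. Below it, a policy that revises its plan once loses only $e^{-\Omega(n)}$, while the best static list loses $e^{-\Theta(\sqrt{n\log n})}$. Re-optimizing a static allocation after every completion, with tasks started in index order, still loses a constant in probability.

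**Key words:** robust optimization, parallel machine scheduling, adaptive policies, probabilistic analysis

## 1. Introduction

In Parallel Machine Scheduling (PMS), a planner often promises a completion date before the task durations are known and revises the schedule as they are observed. Cohen, Postek and Shtern (2021), hereafter CPS, model this as a game against an adversary who picks the durations from an uncertainty set. They compare Static Allocation (SA), Static List (SL) and Adaptive Robust (AR) policies with a Perfect Hindsight (PH) benchmark.

Their guarantee for adaptive policies (Theorem 2 of CPS) concerns two machines, bounded nominal durations and a budget on proportional deviations. It bounds the ratio to PH by $1+O(1/n)$. The bound applies equally to the best and the worst non-idling policy, so it does not tell us whether planning for adaptivity improves the rate.

We answer this question for random instances of the kind that CPS generate in their large experiments. Only the data defining the uncertainty set are random. The scheduler sees these data, and the realized durations are still adversarial. The table gives the excess of the worst-case makespan over the largest possible average machine load, under Assumption 2 below.

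| Policy | $\gamma<\gamma^*$ | $\gamma>\gamma^*$ |
|---|---|---|
| PH | $e^{-\Theta(n)}$ | $e^{-\Theta(n)}$ |
| AR | $e^{-\Theta(n)}$ | $\Theta(1)$ |
| SL | $e^{-\Theta(\sqrt{n\log n})}$ | $\Theta(1)$ |
| Rolling-horizon SA, index order | $\Theta(1)$ | $\Theta(1)$ |
| SA | $\Theta(n)$ | $\Theta(n)$ |

The rolling-horizon row holds in probability, and the other rows hold with high probability. We make three contributions.

1. We locate the threshold at which adaptive policies stop converging additively to PH. The lower bound behind it holds for every bounded instance and allows deliberate idling.
2. We determine the rate of the best static list, up to constants in the exponent. Below the threshold, lists converge faster than any power of $n$, but more slowly than a policy that adapts once.
3. We show that the guarantee of CPS has the right order for their rolling-horizon implementation of SA, on both sides of the threshold.

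Section 2 discusses related work and Section 3 sets up the model. Section 4 presents the results, with proofs deferred to Appendix A. Sections 5 and 6 give practical implications and open questions.

## 2. Literature review

### 2.1. Robust and adaptive PMS

The budgeted set is due to Bertsimas and Sim (2004). Bougeret, Pessoa and Poss (2019) and Bougeret, Jansen, Poss and Rohwedder (2019) approximate the best static allocation under it. Alghouass et al. (2026) combine robust allocations with predictions. For stochastic durations, Sagnol and Schmidt genannt Waldschmidt (2021) quantify the value of limited adaptivity.

The closest work is CPS, whose bound uses the argument of Graham (1966). We know of no earlier result that improves its rate, or matches it for all policies, on random instances.

### 2.2. Probabilistic analysis of partitioning

For known random durations, Frenk and Rinnooy Kan (1986) give polynomial convergence rates for the longest-processing-time rule. The optimal two-way partition has exponentially small error (Karmarkar et al. 1986, Lueker 1998). We use Lueker's subset-sum theorem directly. These models have no adversary. Their known phase transition (Borgs et al. 2001) concerns the precision of integer data and is unrelated to ours.

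### 2.3. Folding maps and planting

On two machines, a list transforms the load difference by the folds $x\mapsto|x-d|$. Abrams et al. (2002) and Lu and Nowicki (2024) study such folds applied in random order. We need the best order of a given sample, on $m$ machines. To find a good order we compare a random instance with a planted one, a standard technique (see Achlioptas and Coja-Oghlan 2008).

## 3. Notation and definitions

There are $n$ non-preemptive tasks and $m$ identical machines. Task $i$ has nominal duration $a_i$ and maximal deviation $b_i$, written $d_i^0$ and $\bar d_i$ in CPS. In *scenario* $u\in[0,1]^n$ it takes time $a_i+b_iu_i$. A scenario is *feasible* if $\sum_iu_i\le\Gamma$. Its *work* is the sum of all durations, and a machine's *load* is the work assigned to it.

**Assumption 1.** We have $n\ge m\ge2$ and $\Gamma\in\{1,\dots,n-1\}$. For all $i$, $a_i\ge\underline a>0$, $b_i\ge\underline b>0$ and $a_i+b_i\le1$.

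The last inequality only fixes the unit of time.

A *policy* is deterministic and non-anticipative: what it starts up to any time depends only on the instance and on the completions observed up to that time. Our lower bounds allow it to idle, and the policies we construct never idle. We compare four worst-case makespans over feasible scenarios.

- $\mathrm{SA}$ is that of the best fixed assignment of tasks to machines.
- $\mathrm{SL}$ is that of the best fixed list, where the next task goes to the first machine that becomes free.
- $\mathrm{AR}$ is the infimum over all policies.
- $\mathrm{PH}$ is that of a scheduler who is told $u$ in advance.

Let $H$ be a set of $\Gamma$ tasks with the largest deviations, and put

$$\lambda=\min_{i\in H}b_i,\qquad W=\sum_ia_i+\sum_{i\in H}b_i,\qquad L=W/m.$$

The indicator vector $\mathbf 1_H$ is a feasible scenario of maximum work $W$. The *gap* of a policy is its worst-case makespan minus $L$. Graham's argument shows that every non-idling policy has gap at most $1$. Hence

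$$L\le \mathrm{PH}\le \mathrm{AR}\le \mathrm{SL}\le L+1. \tag{1}$$

**Assumption 2.** The values $m\ge2$ and $\gamma\in(0,1)$ are fixed, and $\Gamma=\lfloor\gamma n\rfloor$. We have $b_i=\alpha_ia_i$, where all the $a_i$ and $\alpha_i$ are independent. The $a_i$ have a common density $f$ on $[\underline a,\bar a]\subset(0,\infty)$, bounded above and away from zero. The $\alpha_i$ have a common law whose support is a compact subset of $(0,\infty)$ with minimum $\underline\alpha$. Time is scaled so that $a_i+b_i\le1$, and we set $\underline b=\underline\alpha\,\underline a$.

A constant $\alpha_i$ gives the proportional deviations in the theorems of CPS. Uniform $a_i$ and $\alpha_i$ give the distribution in their large experiments.

We write *whp* for "with probability tending to one as $n\to\infty$". Constants may depend on $m$, $\gamma$ and the two distributions.

## 4. Comparing the policies with perfect hindsight

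The adversary has two uses for its last unit of budget. Spent early, the unit adds $\lambda$ to the work, which the scheduler spreads over $m$ machines. Spent on the task that finishes last, it adds at least $\underline b$ to a single machine. This suggests comparing $\lambda/m$ with $\underline b$. Since $\lambda$ is an upper $\gamma$-quantile of the deviations, we define

$$\gamma^*=\Pr(b_1>m\underline b).$$

**Theorem 1.** *Under Assumption 2, the following hold whp.*

1. *For every $\gamma\in(0,1)$, $\mathrm{PH}-L=e^{-\Theta(n)}$.*
2. *If $\gamma<\gamma^*$, then $\mathrm{AR}-L=e^{-\Theta(n)}$ and $\mathrm{SL}-L=e^{-\Theta(\sqrt{n\log n})}$.*
3. *If $\gamma>\gamma^*$, then $\mathrm{AR}-L=\Theta(1)$ and $\mathrm{SL}-L=\Theta(1)$.*

Since $L=\Theta(n)$, the ratio $\mathrm{AR}/\mathrm{PH}$ is at most $1+e^{-\Omega(n)}$ below the threshold and equals $1+\Theta(1/n)$ above it. The following subsections develop the parts of the theorem.

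### 4.1. A lower bound for every policy

The comparison above overlooks one defense. The scheduler could finish with tasks of $H$, which are already at full length in the scenario $\mathbf 1_H$. This defense fails, because the adversary can overspend earlier and repay the budget by shortening a final task on a non-critical machine. Ruling it out gives our main tool. Let $e_h$ denote a unit vector, and put $\kappa=\underline a\,\underline b/24$.

**Proposition 1.** *Let Assumption 1 hold, and let a policy have gap at most $\varepsilon\le\kappa/m$. For every $h\in H$ and $x\in[0,\kappa]$, its makespan in the scenario $\mathbf 1_H-xe_h$ is at most $L+\varepsilon-\underline bx$.*

Thus a good policy must pass every small saving on a task of $H$ to *all* machines. The saving may be too small to go around.

**Theorem 2.** *Under Assumption 1, every policy has gap at least $\kappa(m\underline b-\lambda)/m^2$.*

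### 4.2. A policy that adapts once

Call a task *safe* if $b_i\le\lambda/m$. Budget spent on a safe task lowers the attainable average load by at least as much as it delays that task. Safe tasks can therefore be planned as if they were deterministic. The *late-revision policy* has three steps.

1. Run a list of all unsafe tasks, followed by $N_0=\lceil2m/\underline a\rceil+1$ safe tasks.
2. When the last of these starts, compute an optimal allocation of the unstarted tasks, using nominal durations for all unfinished tasks.
3. Run the unstarted tasks as a list, ordered by their start times in that allocation.

**Theorem 3.** *Under Assumption 2, there is $c>0$ such that whp $5^{-n}\le\mathrm{PH}-L\le e^{-cn}$. If $\gamma<\gamma^*$, then whp the late-revision policy has gap at most $e^{-cn}$. If Step 2 is solved with additive error $\varepsilon'$, this bound becomes $e^{-cn}+\varepsilon'$.*

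For fixed $m$ and $k$, rounding and dynamic programming solve Step 2 within $n^{-k}$ in polynomial time. Below the threshold, every polynomial rate is therefore attainable efficiently.

### 4.3. The rate of the best static list

A list cannot react to the imbalance left by the unsafe tasks. It needs a single tail that balances the machines from *every* state. We build such a tail from blocks that repeatedly halve the imbalance. A block of $t$ tasks can be tuned to precision $t^{-\Theta(t)}$, and the $\Theta(t\log t)$ halvings down to that precision use $\Theta(t^2\log t)$ tasks. This leads to $t=\Theta(\sqrt{n/\log n})$.

**Theorem 4.** *Let Assumption 2 hold and fix $\beta>\underline b$. There is $c>0$ such that whp, provided $\lambda>\beta$,*

$$\mathrm{SL}-L\le e^{-c\sqrt{n\ln n}}+\frac{(m\beta-\lambda)^+}{\lambda-\beta}.$$

Conversely, a list can share a saving of size $\delta$ among the machines only through completion times that lie within $\delta$ of each other. Proposition 1 then forces near-ties at every scale. A choice among $n!$ lists can produce only a limited number of such coincidences.

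**Theorem 5.** *Under Assumption 2, there is $C>0$ such that whp $\mathrm{SL}-L\ge e^{-C\sqrt{n\ln n}}$.*

### 4.4. Static allocation with and without a rolling horizon

Following CPS, the policy RH-SA acts whenever a machine is idle. It allocates the unstarted tasks so as to minimize the worst-case makespan over the feasible scenarios consistent with its observations. It then starts the lowest-indexed task allocated to the idle machine.

Some optimal allocation gives that machine a task, since moving a task to an empty idle machine does no harm. We allow any fixed rule for choosing among such allocations.

**Theorem 6.** *Let Assumption 2 hold. Then $\mathrm{SA}-L=\Theta(n)$ whp. For every $\delta>0$ there is $c>0$ such that, for all large $n$, the gap of RH-SA lies in $[c,1]$ with probability at least $1-\delta$.*

The order of tasks on a machine is irrelevant to SA, but it matters under re-optimization. With index order, a task of $H$ is likely to be among the last few, too late for its saving to be shared.

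## 5. Managerial insights

First, the timing of a revision can matter more than the number of revisions. Below the threshold, saving the predictable tasks for the end and revising once is asymptotically better than RH-SA, which revises after every completion.

Second, the threshold is easy to compute. For constant $\alpha_i$ and uniform nominal durations,

$$\gamma^*=\frac{(\bar a-m\underline a)^+}{\bar a-\underline a}.$$

Adding machines lowers it. If $\bar a\le m\underline a$, no policy converges additively to PH at any $\gamma\in(0,1)$.

The large experiments of CPS have $m=2$ and, before scaling, $a_i\sim\mathrm{Unif}(0.5,5)$ and $\alpha_i\sim\mathrm{Unif}(0.5,1)$. Here $\gamma^*=(10-2\ln2)/9\approx0.957$, so all their budgets ($\gamma\le0.6$) lie below the threshold. Our results are asymptotic, however, and do not predict the gaps at $n\le20$.

## 6. Future research

1. We do not treat $\gamma=\gamma^*$ or identify the constants in the exponents. We also leave open whether $\mathrm{AR}$ strictly exceeds $\mathrm{PH}$ below the threshold.
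2. Theorem 4 is an existence result. It would be useful to know the best rate for lists computable in polynomial time.

## Appendix A. Proofs

### A.1. Preliminaries

**Lemma 1.** *Let $u$ be feasible, let $T$ be a set of tasks, and let $g=\sum_{i\in T}u_i$. If the tasks of $T$ are reset to their nominal durations, the work is at most $W-\lambda g$.*

*Proof.* We have

$$\sum_{i\notin T}b_iu_i\le\lambda(\Gamma-g)+\sum_i(b_i-\lambda)^+=\sum_{i\in H}b_i-\lambda g.\qquad\square$$

Load vectors are sorted increasingly, and the *spread* of $\ell$ is $\ell_m-\ell_1$. Let $F_d(\ell)$ be obtained by adding $d$ to $\ell_1$ and sorting. Running a list amounts to composing these maps. We record three standard facts.

**Lemma 2.**

*(a) $\|F_d(\ell)-F_{d'}(\ell')\|_\infty\le\|\ell-\ell'\|_\infty+|d-d'|$.*

*(b) Start from spread at most $S$ and run a list of tasks of length at most $y$. The spread stays at most $\max\{S,y\}$. It is at most $y$ once work $mS$ has been added.*

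*(c) Given initial loads and an allocation of further tasks, listing these tasks by their start times does not increase the makespan.*

*Proof.* (a) Sorting does not increase sup-norm distances.

(b) A machine that has received a task is at most $y$ above the minimum, and any other machine is at most $S$ above it. If the spread exceeds $y$, the highest machine has received nothing. Then all loads are at most $\ell_1+S$ and are not all equal, so less than $mS$ has been added.

(c) We show by induction that no task starts later than in the allocation. Let the next task have start time $s$ there. Among the initial loads and the earlier tasks, at most $m-1$ end after $s$ in the allocation. The same then holds under the list, so some machine is free by time $s$. $\square$

**The size of $\lambda$.** Under Assumption 2, the function $z\mapsto\Pr(b_1>z)$ is continuous and equals $1$ at $\underline b$. By the law of large numbers, there is a constant $\nu>0$ such that whp

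$$\lambda\ge\underline b+2\nu,\qquad \lambda\ge m(\underline b+\nu)\ \text{ if }\gamma<\gamma^*,\qquad\lambda\le m\underline b-\nu\ \text{ if }\gamma>\gamma^*.\tag{2}$$

**Marked tasks.** Fix $\beta>\underline b$. Choose $\zeta>0$ with $\zeta\le\min\{\underline a/2,\bar a-\underline a\}$ and $(\underline a+\zeta)(\underline\alpha+\zeta)\le\beta$. Let $J=[\underline a,\underline a+\zeta]$, let $\hat a$ be its midpoint, and let $w=\zeta/(40m+2)$.

If $a_i\in J$ and $\alpha_i\le\underline\alpha+\zeta$, *mark* task $i$ independently with probability $(\inf f)/f(a_i)$. Whp $\Omega(n)$ tasks are marked. They satisfy $b_i\le\beta$, and given the marks, their nominal durations are independent and uniform on $J$. We call this rejection step *thinning*. Our conclusions concern only the instance, so its extra randomness is harmless.

### A.2. Proof of Proposition 1

Put $y=\underline a/8$, so that $\underline by=3\kappa$ and $2\kappa\le y$. Put $\theta=L+\varepsilon-\underline a\ge0$. In every feasible scenario, all tasks start by time $\theta$.

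In a feasible scenario with work at least $W-\omega$, all loads are at most $L+\varepsilon$. Hence every load is at least

$$L-\omega-(m-1)\varepsilon.\tag{3}$$

For $\omega=\kappa+y$ we have $\omega+m\varepsilon\le2y$. So every machine finishes no earlier than $\theta+3\underline a/4$, which exceeds $\theta+y$. Call the last task on a machine *final*. Non-anticipativity gives the following fact.

> $(*)$ Take a feasible scenario with work at least $W-\kappa-y$. Change the coordinates of final tasks by at most $y$ each. Then no start time or assignment changes.

Let $u=\mathbf 1_H-xe_h$. Its work is at least $W-\kappa$, and $u_k\ge y$ for all $k\in H$. We claim that under $u$ no final task lies in $H$.

*Case 1: there are final tasks $k\in H$ and $l\notin H$.* Move budget $y$ from $k$ to $l$. The new scenario is feasible. By $(*)$ and (3), the machine of $l$ has load at least $L-\kappa-(m-1)\varepsilon+3\kappa>L+\varepsilon$, a contradiction.

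*Case 2: all final tasks lie in $H$.* Let $l$ be a task outside $H$ with the latest completion time $\tau$. It is not final, so some task starts at or after $\tau$. Such a task lies in $H$, and $\tau\le\theta$.

Let $v=u+ye_l$. This scenario may be infeasible, so extend the policy arbitrarily to histories that no feasible scenario produces. The runs under $u$ and $v$ agree before time $\tau$. Under $v$, therefore, the tasks outside $H$ keep their start times and finish by $\tau+y\le\theta+y$, while some task of $H$ finishes no earlier than $\tau+\underline a$. So a task $k$ that finishes last under $v$ lies in $H$.

Under $v$, every task starts at least $\underline a$ before $k$ finishes. Hence $v'=v-ye_k$ has the same start times and assignments as $v$. The scenario $v'$ is feasible and has work at least $W-\kappa-y$. So all its machines finish after $\theta+y$, and all its final tasks lie in $H$.

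Let $k'\ne k$ be another final task. The scenario $v''=v-ye_{k'}$ is feasible, and by $(*)$ it has the same assignments as $v'$. Each machine's load under $v$ equals its load under $v'$ or under $v''$. The work of $v$ is thus at most $m(L+\varepsilon)\le W+\kappa$. But it is also at least $W-\kappa+\underline by=W+2\kappa$, a contradiction.

This proves the claim. Now give the unused budget $x$ to a task that finishes last under $u$. This task is outside $H$, so the new scenario is feasible. The makespan grows by at least $\underline bx$ and remains at most $L+\varepsilon$. $\square$

### A.3. Proof of Theorem 2

Let $\varepsilon$ be the gap. If $\varepsilon>\kappa/m$, the bound follows from $\underline b\le1$. Otherwise apply Proposition 1 with $b_h=\lambda$ and $x=\kappa$. The makespan is at least the average load, so

$$L-\lambda\kappa/m\le L+\varepsilon-\underline b\kappa.$$

Together with $\varepsilon\ge0$, this gives the bound. $\square$

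### A.4. Proof of Theorem 3

We use the theorem of Lueker (1998), in the form of Theorem 1 of da Cunha et al. (2022).

> There is an absolute constant $C$ with the following property. Let $\eta\in(0,1/3)$ and take at least $C\log(1/\eta)$ independent uniform variables on $[-1,1]$. With probability at least $1-\eta$, every point of $[-1,1]$ is within $\eta$ of a subset sum.

**Lemma 3.** *Take a pool of $N$ tasks with independent uniform lengths on $J$. With probability tending to one as $N\to\infty$, the following holds. For every initial load vector of spread at most $2$, the pool can be allocated so that all loads end within $e^{-\Omega(N)}$ of their mean.*

*Proof.* Form $P=\lfloor\underline aN/(4m)\rfloor$ disjoint pairs. The difference of lengths in a pair has a density bounded below on $[-w,w]$. By thinning, whp we obtain $\Omega(N)$ pairs with independent uniform differences on $[-w,w]$. From these, give each machine $j<m$ its own $\lceil1/w\rceil$ groups of $\Omega(N)$ pairs. Whp, Lueker's theorem applies in every group with error $e^{-\Omega(N)}$.

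Now fix the initial loads. For each pair belonging to machine $j$, put its first task on $j$ and its second on machine $m$. The spread is then at most $P+2$. The other tasks have total length at least $\underline aN/2\ge m(P+2)$ for large $N$. Running them as a list leaves spread at most $1$, by Lemma 2(b).

Machine $j<m$ now exceeds the mean by some $\Delta_j\in[-1,1]$. In each of its groups, swap a set of pairs whose differences sum to $\Delta_j/\lceil1/w\rceil$, up to $e^{-\Omega(N)}$. This balances machines $1,\dots,m-1$, and hence also machine $m$. $\square$

Mark tasks with $\beta=\underline b+\nu$. We can split the marked tasks into any constant number of pools of size $\Omega(n)$. Whp, all of them satisfy Lemma 3 for their nominal durations.

*Upper bound on PH.* Use $K=\lceil m\beta/\nu\rceil$ pools. Let a feasible scenario spend budget $g$ on them. By Lemma 1 and (2), its work is at most $W-\lambda g+\beta g\le W-\nu g$.

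Some pool receives budget at most $g/K$. Run all tasks outside this pool as a list with their true durations, and then allocate the pool by Lemma 3. The makespan is at most

$$L-\nu g/m+e^{-cn}+\beta g/K\le L+e^{-cn}.$$

*Lower bound on PH.* Suppose $\mathrm{PH}\le L+\varepsilon$, and let $d_i$ be the durations under $\mathbf 1_H$. By (3), some set $S$ satisfies

$$\Big|\sum_{i\in S}d_i-\frac1m\sum_id_i\Big|\le m\varepsilon.$$

For any fixed set in place of $H$, the $d_i$ are independent with densities at most $\|f\|_\infty$. The coefficient of $d_1$ above has absolute value at least $1/m$. A union bound over the two sets gives probability at most $4^n\cdot2m^2\|f\|_\infty\varepsilon$. This tends to zero for $\varepsilon=5^{-n}$.

*The late-revision policy.* Let $\gamma<\gamma^*$. By (2), all marked tasks are safe. Use $N_0+1$ pools, so that Step 1 leaves at least one untouched.

At most $2m/\underline a<N_0$ tasks start in any closed time interval of length $1$. So at the revision time $\tau$, all unsafe tasks have finished. Let $T$ be the set of unfinished tasks and $g$ the budget spent on them.

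When running tasks are counted at nominal length, all loads lie in $[\tau-1,\tau+1]$. Running the unstarted tasks outside the untouched pool as a list keeps the spread at most $2$. By Lemmas 1 and 3, the problem in Step 2 therefore has value at most $L-\lambda g/m+e^{-cn}$.

By Lemma 2(c), the list of Step 3 has nominal makespan at most this bound plus $\varepsilon'$. All tasks of $T$ are safe, so restoring their true durations adds at most $\lambda g/m$, by Lemma 2(a). The gap is thus at most $e^{-cn}+\varepsilon'$. $\square$

### A.5. Proof of Theorem 4

A *selection* from an array consists of one entry in each row.

**Lemma 4.** *There is $c_0>0$ such that the following holds for all large $t$, with $\eta=t^{-t/2}$. Fix at most $c_0t$ targets in $[-1,1]$, repetitions allowed. With probability at least $1/2$, a $t\times t$ array of independent uniform variables on $[-1,1]$ has disjoint selections, one per target, whose sums are within $\eta$ of their targets.*

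*Proof.* In this proof $C$ and $c$ denote positive absolute constants. Let $S_r$ be a sum of $r$ independent entries, with density $f_r$. By the local limit theorem, the density of the normalized sum converges uniformly to the normal density (Feller 1971, XV.5). So $f_t\ge c/\sqrt t$ on $[-2,2]$. For $r\ge4$, Fourier inversion gives

$$\|f_r''\|_\infty\le\frac1{2\pi}\int z^2\left|\frac{\sin z}{z}\right|^rdz\le Cr^{-3/2}.$$

*One target.* Take a target $\sigma$ and a $t\times q$ array, where $t/2\le q\le t$. Call a selection *good* if its sum is within $\eta$ of $\sigma$. This has probability $p\ge c\eta/\sqrt t$. The number $X$ of good selections has mean $\mu=pq^t\ge t^2$.

Suppose two selections share exactly $j$ entries, with $1\le j<t$. The covariance of their indicators is $\operatorname{Var}\psi(S_j)$, where

$$\psi(s)=\Pr(|s+S_{t-j}-\sigma|\le\eta).$$

If $j\le t/2$, we use that $\psi$ is symmetric about $\sigma$. This gives $|\psi(s)-\psi(\sigma)|\le C\eta t^{-3/2}(s-\sigma)^2$, and so

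$$\operatorname{Var}\psi(S_j)\le C\eta^2t^{-3}\,\mathbb E(S_j-\sigma)^4\le Cp^2j^2/t^2.$$

If $j>t/2$, we use $\psi\le\eta$, which bounds the variance by $\eta p\le C\sqrt t\,p^2$. In both cases the covariance is at most $Cp^2j^3/t^2$.

The overlap of two independent random selections is binomial with mean $t/q\le2$, so its third moment is bounded. Hence $\operatorname{Var}X/\mu^2\le C/t^2+1/\mu$, and

$$\mathbb E|X/\mu-1|\le C/t.\tag{4}$$

*Several targets.* Define a planted law by choosing a selection uniformly and then drawing the array conditioned on this selection being good for the first target. This law has density $X/\mu$ with respect to the original one. By (4), the two laws differ by at most $C/t$ on every event.

Under the planted law, the entries outside the chosen selection form an independent uniform $t\times(q-1)$ array. So the probability of serving all targets with $q$ columns is at least the probability of serving all but the first with $q-1$ columns, minus $C/t$. Iterating from $q=t$ gives success probability at least $1-Cc_0$, provided $c_0\le1/2$. This is at least $1/2$ for small $c_0$. $\square$

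**Lemma 5.** *Whp there is a sequence of distinct marked tasks with the following property. Run as a list at nominal durations, it takes every load vector of spread at most $1$ to spread at most $e^{-c\sqrt{n\ln n}}$.*

*Proof.* Split the marked tasks into two halves by index.

*Step 1: reaching spread $2w$.* Consider an ideal sequence of constant length. It begins with $\lceil m/\hat a\rceil$ tasks of length $\hat a$, after which the spread is at most $\hat a$. It continues with $\lceil m\hat a/w\rceil$ rounds, each consisting of $m$ tasks of lengths $(\hat a+w,\hat a,\dots,\hat a)$.

When the spread is at most $\hat a$, a round gives one task to each machine, lowest first. It therefore acts as $F_w$ followed by a common shift of all loads. By Lemma 2(b), the final spread is at most $w$.

Both ideal lengths lie in $J$. So whp the first half of the marked tasks contains distinct substitutes with total error at most $w/2$. By Lemma 2(a), these achieve spread at most $2w$.

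*Step 2: simulating a very short task.* For $|i|\le m$, define the disjoint windows

$$J_i=\hat a+20iw+[-w,w]\subseteq J.$$

The *offset* of a task in a window is its length minus the window's center. An *$i$-chain* consists of a first task from $J_i$, then $t-2$ middle tasks from $J_0$, and a last task from $J_{-i}$.

For $y\in[0,w]$, a *$y$-block* consists of one $i$-chain for each $i=1,\dots,m$. We require the offsets to sum to within $w\eta$ of $y$ in chain $1$, and to within $w\eta$ of $0$ in every other chain. Here $\eta=t^{-t/2}$.

The middle offsets of a chain have total at most $4w$ in absolute value. Order them so that all partial sums lie in $[-4w,4w]$. To do so, pick an offset of sign opposite to the current sum as long as both signs remain. After that the sums move monotonically to the total. List the block in $t$ rounds, where round $r$ contains the $r$-th tasks of chains $1,\dots,m$, in that order.

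Start from a vector $\ell$ of spread at most $3w$. We claim that chain $i$ goes entirely to the machine with initial load $\ell_i$. Whenever the spread is below $\underline a$, the next $m$ tasks go to the machines in order of load. This proves the claim for round $1$. If it holds through round $r<t$, then machine $i$ has load within $5w$ of $\ell_i+r\hat a+20iw$. These loads increase strictly with $i$, and their spread is less than $20mw<\underline a$. So the claim holds for round $r+1$.

The terms $20iw$ cancel in the last round. Thus the block maps $\ell$ to within $w\eta$ of $F_y(\ell)$ in sup norm, up to a common shift.

*Step 3: halving.* Let $K=\lfloor(t\ln t)/4\rfloor$. For $j=0,\dots,K$, use $2m$ blocks with $y=w2^{-j}$. This makes $G=2m(K+1)$ blocks in all.

By Lemma 2(b), the exact maps $F_y$ keep the spread at most $2w$ and bring it to at most $w2^{-j}$ after stage $j$. For large $t$ we have $2G\eta\le2^{-K}$. By induction and Lemma 2(a), the actual loads stay within $Gw\eta$ of the exact ones, up to a common shift. Their spread therefore stays at most $3w$, as Step 2 requires, and ends at most $2w2^{-K}$.

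*Step 4: finding the blocks.* Condition on which window, if any, contains each task of the second half. Whp each window holds $\Omega(n)$ tasks, and their offsets divided by $w$ are independent and uniform on $[-1,1]$. For each $i$ we can thus form $\Omega(n/t^2)$ arrays of size $t\times t$ whose selections are $i$-chains, with all arrays disjoint.

For each $i$, divide the $G$ targets into $O(\log t)$ batches of size at most $c_0t$. Try each array in turn on the first batch not yet served. By Lemma 4, each try succeeds with conditional probability at least $1/2$.

Take $t=\lfloor c_1\sqrt{n/\ln n}\rfloor$, with $c_1$ so small that there are at least three times as many arrays as batches. The number of arrays tends to infinity, so whp all batches are served. Finally, $K=\Theta(\sqrt{n\ln n})$. $\square$

To prove Theorem 4, list all other tasks first and the sequence of Lemma 5 last. In every scenario, the spread before this sequence is at most $1$. Let a feasible scenario spend budget $g$ on the sequence. By Lemmas 1, 5 and 2(a), the makespan is at most

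$$L-\lambda g/m+e^{-c\sqrt{n\ln n}}+\beta g.$$

This gives the stated bound when $g\le m/(\lambda-\beta)$. For larger $g$, the work is at most $W-(\lambda-\beta)g\le W-m$. Since the final spread is at most $1$, the makespan is then at most $L$. $\square$

### A.6. Proof of Theorem 5

Consider a list with gap at most $\varepsilon\le\kappa/m$. Sort its completion times under $\mathbf 1_H$. We call the $n-1$ intervals between consecutive times *spacings*, allowing length zero. Let $Z(\delta)$ be the total length of the spacings of length at most $\delta$.

**Lemma 6.** *For $0<\delta\le\underline b\kappa$, we have $(m+1)Z(\delta)\ge\underline b\delta-m\varepsilon$.*

*Proof.* Write $Z=Z(\delta)$. We may assume $Z\le\delta$, since otherwise the inequality is immediate.

Contract each spacing of length at most $\delta$ to a point, and let $\phi$ be the resulting nondecreasing map of the time axis. Give a task that ran during $[s,s']$ the new duration $\phi(s')-\phi(s)$. Each machine loses at most $Z$ of its load. So the durations change by at most $mZ$ in total, and each remains at least $\underline a-\delta>\delta$.

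Because $\phi$ is nondecreasing, a least loaded machine remains least loaded. The load vectors of the list in the contracted instance are thus the images under $\phi$ of the original ones. Any two of their entries are equal or differ by more than $\delta$.

Now shorten some $h\in H$ by $\delta$ in the contracted instance. We claim that, from then on, the multiset of loads differs from the unshortened one in exactly one element, which is lower by $\delta$. If the lowered element was a minimum, it still is. If it was not, it is still above the minimum. In either case the next task is added to corresponding elements, which proves the claim by induction.

Since $m\ge2$, some final load is unaffected. By (3), it is at least $L-(m-1)\varepsilon-Z$. By Lemma 2(a), shortening $h$ by $\delta$ in the original instance gives makespan at least

$$L-(m-1)\varepsilon-(m+1)Z.$$

Proposition 1, applied with $x=\delta/b_h\in[\delta,\kappa]$, bounds this makespan by $L+\varepsilon-\underline b\delta$. $\square$

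Let $\varepsilon=e^{-C\sqrt{n\ln n}}$, and put

$$A=\frac{2(m+1)}{\underline b},\qquad K=\left\lfloor\frac{\ln(1/\varepsilon)}{2\ln(A+1)}\right\rfloor.$$

For large $n$ we have $\varepsilon\le\kappa/m$, $\sqrt\varepsilon\le\underline b\kappa$ and $K<n-1$.

Let $\sigma_j$ be $\varepsilon$ plus the total length of the $j$ shortest spacings. If $A\sigma_j\le\underline b\kappa$, the next shortest spacing has length at most $A\sigma_j$. Otherwise $Z(A\sigma_j)<\sigma_j$, whereas Lemma 6 gives

$$(m+1)Z(A\sigma_j)\ge2(m+1)\sigma_j-m\varepsilon>(m+1)\sigma_j.$$

By induction, $\sigma_j\le(A+1)^j\varepsilon\le\sqrt\varepsilon$ for all $j\le K$.

The $K$ shortest spacings join the tasks into clusters, each with completion times within $\sqrt\varepsilon$ of one another. Discard the first-listed task of each cluster. This leaves $K$ tasks, each finishing within $\sqrt\varepsilon$ of a task that precedes it in the list.

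Now fix a list, a set in place of $H$, and $K$ positions, all independently of the data. Reveal the durations in list order. Each task's start time is determined by the earlier durations, and its own duration has density at most $\|f\|_\infty$. So a given position has such a near-tie with conditional probability at most $2n\|f\|_\infty\sqrt\varepsilon\le\varepsilon^{1/4}$, for large $n$. A union bound yields

$$\Pr(\mathrm{SL}-L\le\varepsilon)\le n!\,4^n\,\varepsilon^{K/4}.$$

This tends to zero when $C^2>8\ln(A+1)$. $\square$

### A.7. Proof of Theorem 6

*Static allocation.* The upper bound is trivial. Consider an allocation with gap $\varepsilon\le\underline an/(2m^2)$. By (3), each machine has at least $\underline an/(2m)$ tasks. Put

$$N=\big\lfloor\min\{\underline an/4,\ \Gamma,\ n-\Gamma\}/m\big\rfloor.$$

Every machine has at least $N$ tasks in $H$ or at least $N$ tasks outside $H$, and both possibilities occur. So there are two distinct machines, one of each kind. Starting from $\mathbf 1_H$, move budget $N$ from the first to the second. By (3), $m\varepsilon\ge\underline bN=\Omega(n)$.

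*Rolling horizon.* We first show that a late task of $H$ is costly for every policy.

**Lemma 7.** *Let Assumption 1 hold. Suppose that under $\mathbf 1_H$ a policy starts at most $r$ tasks strictly later than some $h\in H$. Then its gap exceeds $\varepsilon_r=(\kappa/m)(\underline b/5)^{m^r+1}$.*

*Proof.* Suppose the gap is at most $\varepsilon_r$. The scenarios $\mathbf 1_H-xe_h$ share their history through the start of $h$. So they produce at most $m^r$ allocations.

For an allocation produced at $x\in[0,\kappa]$, let $L-\Delta$ be the mean load of the $m-1$ machines not containing $h$. The number $\Delta$ depends only on the allocation. Proposition 1 gives $\Delta\ge\underline bx-\varepsilon_r$. The machine of $h$ has load $L-b_hx+(m-1)\Delta\le L+\varepsilon_r$, so $\Delta\le x+\varepsilon_r$. For $x\ge2\varepsilon_r/\underline b$, it follows that

$$\underline bx/2\le\Delta\le2x.$$

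The values $x=\kappa(\underline b/5)^j$, for $j=0,\dots,m^r$, are all at least $2\varepsilon_r/\underline b$, and they give disjoint ranges for $\Delta$. They therefore require $m^r+1$ allocations, a contradiction. $\square$

Let $h$ be the largest index in $H$, and let $s=n-h+1$. Suppose RH-SA starts $h$ at time $\tau$ under $\mathbf 1_H$. By the index rule, its current allocation gives the idle machine at most $s$ tasks.

The value $V$ of this allocation is at most $\tau+s+m$. Otherwise, every machine with worst-case finishing time $V$ holds an unstarted task and differs from the idle machine. Moving one task from each of them to the idle machine would lower $V$, contradicting optimality. Hence at most $m(s+m)/\underline a$ tasks are still unstarted.

The set $H$ is a uniformly random $\Gamma$-subset of the indices, so $\Pr(s>s_0)\le(1-\Gamma/n)^{s_0}$. For a suitable constant $s_0$ and large $n$, this is at most $\delta$. Lemma 7 with $r=\lceil m(s_0+m)/\underline a\rceil$ gives the lower bound. The upper bound holds because RH-SA never idles. $\square$

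### A.8. Proof of Theorem 1

Part 1 is contained in Theorem 3.

If $\gamma<\gamma^*$, the bounds on AR follow from Theorem 3 and (1). The lower bound on SL is Theorem 5. The upper bound is Theorem 4 with $\beta=\underline b+\nu$, whose second term vanishes by (2).

If $\gamma>\gamma^*$, then Theorem 2, (1) and (2) give, whp,

$$\kappa\nu/m^2\le\mathrm{AR}-L\le\mathrm{SL}-L\le1.\qquad\square$$
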